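\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}

\title{Individually Rational Land and Neighbor Exchange: Impossibility Results without Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Individually Rational Land and Neighbor Exchange}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the exchange of land among owners who have strict preferences over their plot and their neighbors. We show that individual rationality and strategyproofness, with no efficiency requirement, leave owners almost no choice of where to live. Suppose that all plots are occupied, each plot has between $1$ and $\Delta$ neighbors, and utilities are additive apart from a private cost of being disturbed. Once the other reports are fixed, an agent can then reach at most $2\Delta^2$ plots, however large the market is. The bound extends to randomized mechanisms that are strategyproof in the sense of stochastic dominance. For purely additive utilities, we prove the same bound when plots come in pairs. When only owners of well-separated, non-isolated plots can move, we characterize all ex post individually rational mechanisms that are truthful in expectation. They amount to posting trading cycles for unanimous approval.
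\end{abstract}

\section{Introduction}

We consider agents who each own a plot of land and may want to exchange it for another. If they care only about plots, the problem has an ideal solution: top trading cycles (TTC) is individually rational, Pareto optimal, and strategyproof. If they also care about their neighbors, \citet{Aziz21} showed that these three properties can be incompatible. Exchange from default plots is one of his two motivations for individual rationality, although his theorems concern agents whose outside option is to stay unmatched.

Such an impossibility does not say how much is lost. Individual rationality and strategyproofness are satisfied by a mechanism that does nothing, and one may hope that they are also satisfied by a mechanism that is nearly as good as TTC. We show that, for exchange from default plots, these two properties already prevent agents from choosing where to move.

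The reason is as follows. If an agent can choose between two plots, then two trading cycles split at her, and so they must merge at some plot. A neighbor of that plot sees a different newcomer in the two cycles, and she can veto one in order to obtain the other. A mechanism could try to deter her by randomizing, by arranging other trades, or by using the reports of unaffected agents. Our results allow for all of these devices.

Throughout, preferences are strict and individual rationality is ex post. Unless stated otherwise, all plots are occupied and strategyproofness of lotteries refers to stochastic dominance. Section~\ref{sec:general} treats arbitrary plot graphs. There, utilities are additive apart from a private cost of being disturbed.
\begin{itemize}
\item We determine exactly between which plots an individually rational and strategyproof mechanism can let an agent choose (Theorem~\ref{thm:fork}).
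\item If every plot has between $1$ and $\Delta$ neighbors, the menu of each agent has size at most $2\Delta^2$ (Theorem~\ref{thm:main}). On certain random instances with $n$ agents and arbitrarily small neighbor values, every agent therefore gets a plot of expected rank at least $n/(4\Delta^2)$. On the same instances the TTC allocation is individually rational and has expected average rank $O(\log n)$ (Corollary~\ref{cor:rank}).
\end{itemize}
Section~\ref{sec:additive} treats purely additive utilities in two classes of markets.
\begin{itemize}
\item If plots come in pairs, an agent is offered at most one plot besides her own (Theorem~\ref{thm:pairs}).
\item If only the owners of non-isolated plots at mutual distance at least three can move, we characterize all individually rational mechanisms that are truthful in expectation (Theorem~\ref{thm:posted}). Adding $k$ such plots as vacancies lets a deterministic strategyproof mechanism offer at most $k+1$ other plots, and a randomized one at most $(k+1)^2$ (Theorem~\ref{thm:vacant}).
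\end{itemize}

\paragraph{Related Work}

The utility model is due to \citet{EPTZ20}. They give a Pareto optimal mechanism that is truthful about friendships when each agent has at most one friend, and they have no participation constraint. The closest work is that of \citet{Aziz21}, who builds on \citet{AlBa94}. \citet{Sonm99} gives a general necessary condition for the three properties in markets with endowments. These negative results concern deterministic mechanisms and rely on Pareto optimality.

For TTC without externalities, see \citet{ShSc74}, \citet{Roth82}, and \citet{Ma94}. \citet{HoPa22} and \citet{KlMe23} study housing markets with externalities, and \citet{Wang26} finds the maximal extensions of the egocentric domain on which TTC keeps its properties when owners care about who receives their house. That line of work asks when efficiency survives. We ask what remains possible when it is given up.

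Incentives are known to force posted terms of trade in bilateral trade \citep{HaRo87}, in exchange economies \citep{BaJa95}, and, under a weak efficiency condition, in the exchange of bundles \citep{Papa07}. In our setting each agent holds a single object, so the rigidity is due entirely to the neighbors. We use the locality of strategyproof lotteries observed by \citet{Gibb77}, and truncations of preferences as in \citet{Sonm99}. Our forks are in the spirit of the single-lapping condition of \citet{Papa04}. The use of Markov's inequality in Theorem~\ref{thm:vacant} follows \citet{NiSz94}.

\section{Preliminaries}

\paragraph{Model}

There are $n\ge2$ agents and $n$ plots. Agent $i$ owns plot $i$, so we write $N$ for both sets. The plots are the vertices of a simple undirected \emph{plot graph}, and $\Gamma(v)$ is the set of plots adjacent to $v$. An \emph{allocation} is a permutation $a$ of $N$. The \emph{outcome} of agent $i$ is the pair $(v,S)$, where $v=a(i)$ is her plot and $S=a^{-1}(\Gamma(v))$ is her set of neighbors. Her \emph{default} outcome is $(i,\Gamma(i))$. She is \emph{disturbed} if she gets any other outcome.

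A \emph{type} $t_i$ consists of real plot values $u_i(v)$, real neighbor values $\phi_{i,j}$, and a \emph{disruption cost} $c_i\ge0$. Her utility is
\[
U_i(v,S)=u_i(v)+\sum_{j\in S}\phi_{i,j}-c_i\,\I\big((v,S)\ne(i,\Gamma(i))\big),
\]
where $\I$ is the indicator function. Utilities are \emph{purely additive} if only types with $c_i=0$ are allowed. This is the utility function of \citet{Aziz21}. We consider only types that have no ties between distinct outcomes. An outcome is \emph{acceptable} if it is strictly better than the default.

\paragraph{Properties}

A \emph{mechanism} $f$ maps each type profile to a lottery over allocations. It is \emph{individually rational (IR)} if every agent gets her default or an acceptable outcome with probability one. It is \emph{strategyproof (SP)} if, for every agent and every outcome $o$, truthful reporting maximizes her probability of an outcome at least as good as $o$, whatever the others report. For deterministic mechanisms this is the usual notion. A mechanism is \emph{truthful in expectation} if truthful reporting always maximizes expected utility. This is weaker than SP.

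Applying SP in both directions gives \emph{locality}: if a set of outcomes is a top segment of the rankings of two types of an agent, then it has the same probability under both reports. In particular, if two rankings begin with the same list of outcomes, then each outcome on the list has the same probability under both.

\paragraph{Menus}

Fix the reports $t_{-i}$ of the agents other than $i$. For a set $X$ of plots, let
\[
F_i(X)=\sup_{t_i}\ \Pr_{a\sim f(t_i,t_{-i})}[a(i)\in X],
\]
and write $F_i(v)$ for $F_i(\{v\})$. The \emph{menu size} of $i$ is $\sum_v F_i(v)$. For a deterministic mechanism, this is the number of plots that she can reach by varying her report. Under TTC it can be $n$.

We say that $F_i$ is \emph{additive on $W$} if $F_i(X)=\sum_{v\in X}F_i(v)$ for all $X\subseteq W$. This implies $\sum_{v\in W}F_i(v)\le1$. The agent then has no more control over which plot of $W$ she gets than if at most one were drawn at random and offered to her.

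\section{Impossibility of Choice under IR and SP}\label{sec:general}

In this section, types may have disruption costs.

\begin{definition}
Two distinct plots $v,v'\ne i$ form a \emph{fork} for agent $i$ if there are allocations $a$ and $b$ with $a(i)=v$ and $b(i)=v'$ such that every other agent who is disturbed in both gets the same outcome in both.
\end{definition}

For example, on a path with five plots, the two ends form a fork for the middle agent: let $a$ and $b$ swap her with either end. Forks turn out to be the only source of choice.

\begin{theorem}\label{thm:fork}
Consider any plot graph, and allow disruption costs. Let $i$ be an agent and let $W\subseteq N\setminus\{i\}$.
\begin{enumerate}
\item If no two plots of $W$ form a fork for $i$, then $F_i$ is additive on $W$ for every IR and SP mechanism and all $t_{-i}$.
\item If $v$ and $v'$ form a fork for $i$, then some deterministic IR and SP mechanism has $F_i(v)=F_i(v')=1$ for some $t_{-i}$.
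\end{enumerate}
\end{theorem}

The idea is to take a linear combination of the lotteries chosen at many profiles in which almost everything cancels, and to read off a fork from what is left. Such a combination is a signed measure on allocations. The \emph{mass} of an outcome of an agent is the measure of the set of allocations that give her this outcome. We say that a signed measure \emph{sends $i$ to $v$ with mass $\delta$}, where $v\ne i$, if
\begin{itemize}
\item its total mass is zero,
\item the outcomes of $i$ at plot $v$ have total mass $\delta$, and
\item every other non-default outcome of $i$ has mass zero.
\end{itemize}
We extend every function of the reports multilinearly to formal linear combinations of types. For instance, $f([t_j]-[t'_j],t_{-j})$ means $f(t_j,t_{-j})-f(t'_j,t_{-j})$.

\begin{lemma}\label{lem:test}
Let $f$ be IR and SP, and suppose that $F_i$ is not additive on $W\subseteq N\setminus\{i\}$ for some $t_{-i}$. Then there are distinct $v,v'\in W$, formal combinations $\sigma,\sigma'$ of types of $i$, and a function $\delta(t_{-i})$ that is not identically zero, such that for all $t_{-i}$ the measures $f(\sigma,t_{-i})$ and $f(\sigma',t_{-i})$ send $i$ to $v$ and to $v'$, respectively, with mass $\delta(t_{-i})$. This also holds for purely additive utilities.
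\end{lemma}

\begin{proof}
Fix neighbor values for $i$ that have distinct subset sums, satisfy $\sum_j|\phi_{i,j}|<1$, and are largest on her current neighbors. Set $c_i=0$. For a list $L$ of plots other than $i$, let $s(L)$ be a type with distinct integer plot values that rank the plots of $L$ first, in order, and plot $i$ next. This type accepts exactly the outcomes at plots of $L$. It ranks them by plot first, and within a plot in an order that does not depend on $L$. By SP, the report $s(L)$ yields a plot of $L$ with probability $F_i(L)$.

Since $F_i(\emptyset)=0$ and additivity fails, there are $X\subseteq W$ and distinct $v,v'\in W\setminus X$ for which
\[
\delta=F_i(X\cup\{v\})+F_i(X\cup\{v'\})-F_i(X)-F_i(X\cup\{v,v'\})
\]
is nonzero for some $t_{-i}$. Order $X$ arbitrarily and put
\[
\sigma=[s(X,v)]+[s(X,v')]-[s(X)]-[s(X,v',v)].
\]
The measure $f(\sigma,t_{-i})$ has total mass zero. By locality, each outcome at a plot of $X$ has the same probability in all four terms. Each outcome at $v'$ has the same probability in the second and fourth terms, and probability zero in the others. The outcomes at $v$ have total mass
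\[
\big(F_i(X\cup\{v\})-F_i(X)\big)-\big(F_i(X\cup\{v,v'\})-F_i(X\cup\{v'\})\big)=\delta.
\]
IR excludes all other non-default outcomes. Define $\sigma'$ by exchanging $v$ and $v'$.
\qed
\end{proof}

Next, we cancel all but one non-default outcome of every other agent.

\begin{lemma}\label{lem:single}
Let $f$ be IR and SP, and let $\delta(t_{-i})$ be a real function that is not identically zero. Then there are formal combinations of types $\tau=(\tau_j)_{j\ne i}$ with $\delta(\tau)\neq0$ and non-default outcomes $(o_j)_{j\ne i}$ with the following property. For every type $s$ of $i$ and every $j\ne i$, each non-default outcome of $j$ other than $o_j$ has mass zero under $f(s,\tau)$.
\end{lemma}

\begin{proof}
Take $t_{-i}$ with $\delta(t_{-i})\ne0$. Suppose that $t_j$ accepts $R$ outcomes. For $0\le r\le R$, let $t_j^r$ be a \emph{truncation} of $t_j$ that accepts only the best $r$ of them, in the same order, with $t_j^R=t_j$. Truncations are obtained by raising $c_j$. We have
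\[
[t_j]=[t_j^0]+\sum_{r=1}^{R}\big([t_j^r]-[t_j^{r-1}]\big).
\]
Substitute these sums into $\delta(t_{-i})$ for all $j\ne i$ and expand. Some term of the expansion is nonzero, so we can select one summand $\tau_j$ for each $j$ with $\delta(\tau)\ne0$.

If $\tau_j=[t_j^0]$, then $j$ is never disturbed, by IR, and $o_j$ can be arbitrary. If $\tau_j=[t_j^r]-[t_j^{r-1}]$, let $o_j$ be her $r$th best outcome. Whatever the others report, her better outcomes cancel by locality, and her worse non-default outcomes have probability zero by IR. The same is then true for linear combinations of the other reports.
\qed
\end{proof}

A signed measure need not resemble a lottery. The next lemma shows that the surviving outcomes nevertheless fit together into an actual allocation.

\begin{lemma}\label{lem:real}
Let $\mu$ send $i$ to $v$ with mass $\delta\ne0$. Suppose that each $j\neq i$ has a non-default outcome $o_j$ such that all her other non-default outcomes have mass zero. Then there is an allocation $a$ with $a(i)=v$ in which each $j\ne i$ gets $o_j$ or her default.
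\end{lemma}

\begin{proof}
Write $o_j=(v_j,S_j)$ and let $m_j$ be its mass. Put $v_i=v$ and $m_i=\delta$. As the total mass is zero, the default outcome of each agent $j$ has mass $-m_j$.

Each plot $w$ has exactly one occupant in every allocation. The masses of all outcomes at $w$ therefore sum to zero, which gives
\[
\sum_{j:\,v_j=w}m_j=m_w .
\]
Let $J=\{j:m_j\ne0\}$. Every $w\in J$ equals $v_j$ for some $j\in J$. Since $J$ is finite, $j\mapsto v_j$ permutes $J$, and $m_{v_j}=m_j$ for $j\in J$. Hence we obtain an allocation with $a(i)=v$ by setting $a(j)=v_j$ if $m_j=\delta$, and $a(j)=j$ otherwise.

It remains to check the neighbors. Fix $j\ne i$ and let $w=a(j)$, so that $w\ne v$. If $w\in J$, let $r$ be the agent of $J$ with $v_r=w$. Then $r\ne i$, and we put $S=S_r$. If $w\notin J$, put $S=\Gamma(w)$. For each agent $k$, the event that $k$ is a neighbor of the occupant of $w$ is the event that $k$ lives in $\Gamma(w)$. We compute its mass once from the outcomes at $w$ and once from the outcomes of $k$:
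\begin{equation}\label{eq:count}
m_w\big(\I(k\in S)-\I(k\in\Gamma(w))\big)
=m_k\big(\I(v_k\in\Gamma(w))-\I(k\in\Gamma(w))\big).
\end{equation}
The two differences of indicators lie both in $\{0,1\}$ or both in $\{0,-1\}$. So either both sides vanish, or the differences are equal and $m_w=m_k$. In either case, \eqref{eq:count} remains true when $m_w$ and $m_k$ are replaced by $\I(m_w=\delta)$ and $\I(m_k=\delta)$. The right-hand side then becomes $\I(a(k)\in\Gamma(w))-\I(k\in\Gamma(w))$.

It follows that the neighbors of $j$ under $a$ are $S$ if $m_w=\delta$, and $\Gamma(w)$ otherwise. If $m_j=\delta$, then $m_w=\delta$ and $r=j$, so $j$ gets $o_j$. If $m_j\ne\delta$, then $w=j$, so $j$ gets her default.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fork}]
Suppose that $F_i$ is not additive on $W$ for some $t_{-i}$. Take $v,v',\sigma,\sigma',\delta$ from Lemma~\ref{lem:test}, and then $\tau$ and $(o_j)$ from Lemma~\ref{lem:single}. By linearity, $f(\sigma,\tau)$ and $f(\sigma',\tau)$ send $i$ to $v$ and to $v'$ with mass $\delta(\tau)\ne0$. Lemma~\ref{lem:real} applies to both measures with the same outcomes $o_j$. The two resulting allocations show that $v$ and $v'$ form a fork. This proves the first part.

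For the second part, let $a$ and $b$ witness the fork. Each $j\ne i$ has at most one non-default outcome $o_j$ in these allocations. Call $a$ or $b$ \emph{available} if every agent $j\ne i$ whom it disturbs accepts $o_j$. The mechanism selects the favorite of $i$ among the default allocation and the available ones.

This mechanism is IR, and $i$ cannot affect availability. An agent $j\ne i$ who rejects $o_j$ gets her default, which is the best she can get. If she accepts $o_j$, then a misreport either changes nothing or gives her the default. So the mechanism is SP. Finally, any non-default outcome $(w,S)$ is acceptable to some type: take $c_j=0$, give value $1$ to $w$ and to the members of $S$, give value $-1$ to all other plots and agents, and perturb to remove ties. Hence $a$ and $b$ can be available together.
\qed
\end{proof}

We now show that forks are local, which yields the main impossibility result.

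\begin{theorem}\label{thm:main}
Suppose that every plot has at least one and at most $\Delta$ neighbors, and allow disruption costs. Then for every IR and SP mechanism, every agent $i$, and all $t_{-i}$,
\[
\sum_{v\ne i}F_i(v)\le 2\Delta(\Delta-1)+1 .
\]
In particular, the menu size is at most $2\Delta^2$.
\end{theorem}

\begin{proof}
We first prove that if $v$ and $v'$ form a fork for $i$, then two of the plots $i,v,v'$ have a common neighbor.

Let $a$ and $b$ witness the fork, and let $Z$ be the set of agents disturbed in both. Then $i\in Z$. For $j\in Z\setminus\{i\}$ we have $a(j)=b(j)$. This plot lies in $Z$, because it either is $j$ or has an owner who is displaced in both allocations. So $a$ and $b$ map $Z\setminus\{i\}$ onto the same set $Z\setminus\{y\}$, for some $y\in Z$.

Follow the cycle $p_1=v$, $p_2=a(p_1),\dots$ up to its first element $p_\ell$ in $Z$. The $a$-preimage of $p_\ell$ is $i$ or lies outside $Z$, so $p_\ell=y$. In the same way, the cycle of $b$ leads from $v'$ to $y$. Let $w$ be a plot adjacent to $y$. There are two cases.
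\begin{enumerate}
\item Suppose that $w\notin Z$. By symmetry, assume that $a$ does not disturb agent $w$. Then $a^{-1}(\Gamma(w))=\Gamma(w)$. As $\Gamma(w)$ contains $y$, it contains the whole $a$-cycle of $y$, including $i$ and $v$.
\item Suppose that $w\in Z$. As $w\ne y$, we have $w=a(r)=b(r)$ for some $r\in Z\setminus\{i\}$, and $r$ has the same neighbors in $a$ and $b$. For $s<\ell$, agent $p_s$ is moved by $a$ and is not in $Z$, so $b(p_s)=p_s$. If $p_{s+1}\in\Gamma(w)$, then agent $p_s$ is a neighbor of $r$ in $a$, hence also in $b$, and so $p_s\in\Gamma(w)$. Going backwards from $p_\ell=y$ gives $v\in\Gamma(w)$. Symmetrically, $v'\in\Gamma(w)$.
\end{enumerate}

A plot has a common neighbor with at most $\Delta(\Delta-1)$ other plots. Those that have one with $i$ thus contribute at most $\Delta(\Delta-1)$ to the sum. By greedy coloring, the remaining plots $v\neq i$ split into $\Delta(\Delta-1)+1$ classes within which no two plots have a common neighbor. No class contains a fork, so each contributes at most $1$ by Theorem~\ref{thm:fork}.
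\qed
\end{proof}

Small menus are costly even at profiles where agents hardly care about their neighbors. The \emph{rank} of a plot for an agent is its position in the order given by her plot values, with rank $1$ the best.

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon\in(0,1)$ there is a distribution of independent types with uniformly random plot rankings, integer plot values, $c_i=0$, and $\sum_j|\phi_{i,j}|\le\varepsilon$, such that the following hold.
\begin{enumerate}
\item Every mechanism that is IR and SP on the full domain gives every agent expected rank at least $n/(4\Delta^2)$.
\item The TTC allocation for the plot rankings is always IR and has expected average rank $O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $u_i(v)$ be minus the rank of $v$. Fix neighbor values of the required size that have distinct subset sums and are smallest on the current neighbors of $i$.

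The function $F_i$ is independent of the ranking of $i$. By Theorem~\ref{thm:main}, she therefore gets her $r$th plot with probability at most $p=2\Delta^2/n$, for each $r$. Her expected rank is at least $\sum_{r\ge0}\max(0,1-pr)\ge1/(2p)$.

Under TTC, an agent who moves gains at least $1-\varepsilon$, and an agent who stays cannot lose from a change of neighbors. The expected sum of ranks under TTC with independent uniform rankings is $(n+1)H_n-n$, where $H_n$ is the $n$th harmonic number \citep{Knut96}.
\qed
\end{proof}

\section{Purely Additive Utilities}\label{sec:additive}

Disruption costs were used only to obtain truncations in Lemma~\ref{lem:single}. We now dispense with them in two classes of markets. The first has the layout used in the second theorem of \citet{Aziz21}.

\begin{theorem}\label{thm:pairs}
Suppose that every plot has exactly one neighbor and utilities are purely additive. Then $\sum_{v\ne i}F_i(v)\le1$ for every IR and SP mechanism, every agent $i$, and all $t_{-i}$.
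\end{theorem}

\begin{proof}
Suppose that $F_i$ is not additive on $N\setminus\{i\}$. Take $v,v',\sigma,\sigma',\delta$ from Lemma~\ref{lem:test}, and fix $t_{-i}$ with $\delta(t_{-i})\ne0$.

The utility of an outcome of $j$ is the inner product of $(u_j,\phi_j)$ with a $0$-$1$ vector, so ties occur on finitely many hyperplanes. Join a type $t_j^0$ that accepts nothing to $t_j$ by a polygonal path that crosses these hyperplanes one at a time. Three distinct $0$-$1$ vectors are never collinear. At each crossing, therefore, every indifference class has at most two outcomes. Choose types $t_j^0,\dots,t_j^R=t_j$ along the path with one crossing between consecutive types. By locality, each indifference class at the $r$th crossing has the same probability under $t_j^{r-1}$ and $t_j^r$.

Expand $\delta(t_{-i})$ as in Lemma~\ref{lem:single}, and select summands $\tau_j$ with $\delta(\tau)\ne0$. The measures $\mu=f(\sigma,\tau)$ and $\mu'=f(\sigma',\tau)$ send $i$ to $v$ and to $v'$ with mass $\delta(\tau)$. The outcomes of each $j\ne i$ are partitioned into classes of size at most two, each of which has mass zero under both measures. If $\tau_j=[t_j^0]$, we use singletons. These have mass zero because $j$ is never disturbed and the total mass is zero.

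Call the event that two given agents occupy two given adjacent plots, in a given order, a \emph{placement}. A placement is an outcome of each of its two agents. Form a multigraph on the placements with one edge for each two-element class of each agent $j\ne i$. Every placement has degree at most two. Adjacent placements have opposite masses, under $\mu$ as well as $\mu'$. A placement of nonzero mass has degree one if it involves $i$, and degree two otherwise.

The default placement of $i$ has mass $-\delta(\tau)$ under both measures. It is thus one end of a path whose placements all have nonzero mass under both measures. The other end also involves $i$, so it is a non-default outcome of $i$. Its plot must be $v$ because of $\mu$, and $v'$ because of $\mu'$. This is a contradiction.
\qed
\end{proof}

The second class describes a town in which only scattered households are on the market. In a \emph{sparse market}, some plots are \emph{tradable}. Each tradable plot has at least one neighbor, and any two are at distance at least three. Their owners are \emph{traders}, and only traders can move. The agents next to a tradable plot are its \emph{bystanders}. Any IR mechanism for the whole town induces a mechanism for a sparse market when the other agents reject all outcomes away from their own plots.

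An \emph{arc} $(x,y)$ stands for the move of trader $x$ to a tradable plot $y\ne x$. An allocation is a set of disjoint directed cycles of arcs. Trader $x$ \emph{watches} the arcs leaving $x$, and each bystander of $y$ watches the arcs entering $y$. The non-default outcomes of agent $j$ correspond to the arcs $e$ that she watches. Let $g_j(e)$ be her utility gain from $e$. With purely additive utilities these gains can be chosen freely, through plot values for traders and through neighbor values for bystanders.

The \emph{participants} of a directed cycle $C$ are the agents who watch one of its arcs. Each of them watches exactly one. The cycle is \emph{approved} if every participant accepts her arc. Let $t_{-C}$ denote the reports of the non-participants, and let $p_e(t)$ be the probability that arc $e$ is used at profile $t$.

\begin{theorem}\label{thm:posted}
In a sparse market with purely additive utilities, a mechanism is IR and truthful in expectation if and only if there are functions $w_C\ge0$ such that, for all arcs $e$ and profiles $t$,
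\begin{equation}\label{eq:posted}
p_e(t)=\sum_{C\ni e}w_C(t_{-C})\,\I(C\text{ is approved at }t).
\end{equation}
Every such mechanism satisfies $\sum_{v\ne i}F_i(v)\le1$ for every trader $i$.
\end{theorem}

In other words, each cycle is posted with a weight that none of its participants can influence. All they can do is veto it.

\begin{proof}
Suppose that \eqref{eq:posted} holds. An arc is used only if all its watchers accept it, which gives IR. For a watcher of $e$, the probability $p_e$ is the same under all reports that accept $e$, and zero under all others. Truthful reporting thus maximizes each term of $\sum_e g_j(e)p_e$. A trader who accepts every arc gets each plot $v\ne i$ with probability $F_i(v)$, which gives the last statement.

Conversely, let the mechanism be IR and truthful in expectation.

\smallskip\noindent\emph{Step 1: the weights.}
Suppose that each participant of $C$ accepts only her arc of $C$. By IR, either all arcs of $C$ are used or none is. Let $w_C(t_{-C})$ be the probability that they are used. By truthfulness, it does not change when one participant switches to another such type, so it is well defined.

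Let $q_e(t)$ be the right-hand side of \eqref{eq:posted}, and put $d=q-p$. Each $d(t)$ is a signed circulation, that is, inflow equals outflow at every tradable plot. It vanishes on every arc that some watcher rejects, and it is bounded uniformly in $t$.

Suppose that $d$ is not identically zero. Among the profiles with $d(t)\ne0$, take one whose sets $A_j$ of accepted arcs minimize $\sum_j|A_j|$. Let $\T$ be the set of all profiles with these accepted sets. Call $j$ \emph{flexible} if $|A_j|\ge2$.

\smallskip\noindent\emph{Step 2: three inequalities.}
Let $j$ be flexible, let $t$ and $(t'_j,t_{-j})$ lie in $\T$, and let $g$ be the gains of $t_j$. We claim that
\begin{align}
d_e(t)&\ge0\qquad\text{for all }e\in A_j,\label{eq:one}\\
\sum_{e\in A_j}g(e)d_e(t)&\le\sum_{e\in A_j}g(e)d_e(t'_j,t_{-j}),\label{eq:two}\\
\sum_{e\in A_j}g(e)d_e(t)&\le\min_{e\in A_j}g(e).\label{eq:three}
\end{align}
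By minimality, if $j$ accepts only a proper subset of $A_j$, she gets each arc $e$ of that subset with probability $q_e(t)$. In particular, $q_e(t)\le1$ for $e\in A_j$.

Consider a type with gain $1$ from $e$ and gains in $(-\varepsilon,0)$ from all other arcs. Its truthful expected gain is $q_e(t)$, and reporting $t_j$ would give it at least $p_e(t)-\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:one}. Inequality \eqref{eq:two} restates truthfulness, because $q_e$ is the same at both profiles for $e\in A_j$. Finally, $t_j$ does not profit from accepting only $A_j\setminus\{e\}$. So the left-hand side of \eqref{eq:three} is at most $g(e)q_e(t)\le g(e)$ for each $e\in A_j$.

\smallskip\noindent\emph{Step 3: pinning an agent.}
Consider bounded maps $D$ from $\T$ to signed circulations that vanish on rejected arcs. Say that $j$ is \emph{pinned to $e$} if $D$ is identically zero on all other arcs that she watches. Say that a flexible agent is \emph{free} if \eqref{eq:one}--\eqref{eq:three} hold for her throughout $\T$ with $D$ in place of $d$.

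Suppose that $j$ is free or has $|A_j|=1$, and that $D(t)$ is nonzero on an arc that she watches, for some $t\in\T$. Let $e\in A_j$ be arbitrary. We show that $D$ can be replaced by a map $D'$ in which $j$ is pinned to $e$ and $D'_e$ is not identically zero, while all other agents who were pinned or free remain so.

If $|A_j|=1$, take $D'=D$. Otherwise, let $g$ be the gains of $t_j$. By \eqref{eq:one}, $\eta=\sum_{e'\in A_j}g(e')D_{e'}(t)$ is positive. Let $t_j^\varepsilon$ be a type that accepts exactly $A_j$, with gain $\varepsilon$ from $e$ and gain at least $1$ from the other arcs of $A_j$. Define $D^\varepsilon(t')=D(t_j^\varepsilon,t'_{-j})$. By Tychonoff's theorem, these maps have a cluster point $D'$ as $\varepsilon\to0$ in the topology of pointwise convergence.

By \eqref{eq:one} and \eqref{eq:three}, $0\le D^\varepsilon_{e'}\le\varepsilon$ everywhere for $e'\in A_j\setminus\{e\}$. So $j$ is pinned to $e$ in $D'$. By \eqref{eq:two}, $\sum_{e'\in A_j}g(e')D^\varepsilon_{e'}(t)\ge\eta$, and hence $g(e)D'_e(t)\ge\eta>0$. Each remaining requirement is a linear equation or weak inequality in finitely many values. It holds for every $D^\varepsilon$, and therefore for $D'$.

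\smallskip\noindent\emph{Step 4: going around a cycle.}
Take $t\in\T$ with $d(t)\ne0$. Suppose first that no flexible agent watches an arc in the support of $d(t)$. Then at most one arc of the support enters each plot and at most one leaves it, so the support contains a directed cycle $C$. Its participants accept only their arcs of $C$. Hence $p_e(t)=w_C(t_{-C})=q_e(t)$ on $C$, a contradiction.

So some flexible agent $j$ watches an arc $e$ with $d_e(t)\ne0$. By \eqref{eq:one}, $q_e(t)\ge d_e(t)>0$, so $e$ lies on an approved cycle $C=(x_1,\dots,x_\ell)$. Choose a bystander $b_s$ of each plot $x_s$, choosing $j$ if she is a bystander. Arrange these $2\ell$ distinct agents in the cyclic order
\[
b_1,x_1,b_2,x_2,\dots,b_\ell,x_\ell .
\]
Consecutive agents alternately belong to the same plot and watch the same arc of $C$.

Start from $D=d$, and use Step 3 to pin $j$ to an arc of $A_j$ other than $e$. Go once around the cyclic order, beginning with the agent who belongs to the same plot as $j$, and pin each agent to her arc of $C$. Step 3 applies each time, for the following reason. The previous agent has just been pinned to an arc on which $D$ is not identically zero. Either the current agent watches that same arc, or the two belong to the same plot. In the latter case the flow through that plot is nonzero at some profile, so by conservation the current agent also watches an arc with nonzero flow.

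The last agent to be pinned watches $e$. So in the end $D_e$ is not identically zero, although $j$ is still pinned to another arc. This contradiction shows that $d=0$.
\qed
\end{proof}

Finally, we allow $k$ of the tradable plots to have no owner. Traders may move to these vacant plots, and a bystander may now also see an empty plot. All tradable plots are still non-isolated and at mutual distance at least three.

\begin{theorem}\label{thm:vacant}
In a sparse market with $k$ vacant plots and purely additive utilities, every IR and SP mechanism satisfies $\sum_{v\ne i}F_i(v)\le(k+1)^2$ for every trader $i$ and all $t_{-i}$. For deterministic mechanisms the sum is at most $k+1$, and the value $k$ can be attained.
\end{theorem}

\begin{proof}
Every strict ranking of the feasible outcomes of an agent is induced by a purely additive type. So truncations exist, and Lemma~\ref{lem:single} applies, with $o_j$ omitted for agents who cannot be disturbed. For a set $W$ of tradable plots other than $i$, let
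\[
\delta_W=\sum_{X\subseteq W}(-1)^{|W\setminus X|}F_i(X).
\]
We show that $\delta_W\ne0$ implies $|W|\le k+1$.

Apply Lemma~\ref{lem:single} to $\delta_W$, and put $\delta=\delta_W(\tau)\neq0$. For each $v\in W$, order $W$ with $v$ last. Let $s(X)$ be a type that accepts exactly the plots of $X$, in this order, and define
\[
\mu^v=\sum_{X\subseteq W}(-1)^{|W\setminus X|}f(s(X),\tau).
\]
By locality, the terms for $X$ and $X\cup\{v\}$, where $v\notin X$, cancel on each move of $i$ to a plot other than $v$. So $\mu^v$ sends $i$ to $v$ with mass $\delta$.

Each tradable plot $y$ has a bystander, who has just one non-default outcome that can have nonzero mass. Hence at most one trader $\pi(y)$ moves to $y$ with nonzero mass in any of the measures $\mu^v$.

Fix $v$ and put $y_1=v$, so that $\pi(y_1)=i$. Suppose that the move to $y_s$ has mass $\delta$ under $\mu^v$, and that $y_s$ is the plot of a trader other than $i$. The default outcome of its bystander then has mass $-\delta$. This is the event that the owner of $y_s$ stays. So that owner moves with mass $\delta$ to a single plot $y_{s+1}$, and $\pi(y_{s+1})=y_s$. From $y_s$, the iterates of $\pi$ first reach $i$ after exactly $s\ge1$ steps, so the sequence never repeats. It must end at a vacant plot or at plot $i$. Moreover, its last plot determines $v$ through $\pi$. Hence $|W|\le k+1$.

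If the mechanism is deterministic and $M\neq\emptyset$ is the set of other plots that $i$ can reach, then $F_i(X)=\I(X\cap M\ne\emptyset)$. So $\delta_M=\pm1$ and $|M|\le k+1$.

In general, $F_i(X)=\sum_{W\subseteq X}\delta_W$. Let $X$ contain each tradable plot other than $i$ independently with probability $z$. The expectation of $F_i(X)$ is $P(z)=\sum_W\delta_Wz^{|W|}$, which has degree at most $k+1$. Markov's inequality states that a polynomial of degree $r$ that maps $[0,1]$ into $[0,1]$ has $|P'|\le r^2$ on this interval. Therefore $\sum_{v\ne i}F_i(v)=P'(0)\le(k+1)^2$.

To attain $k$, let $i$ choose among staying and those moves to a vacant plot that all affected bystanders accept. Every other agent has at most one non-default outcome under this mechanism, so it is IR and SP as in Theorem~\ref{thm:fork}.
\qed
\end{proof}

Three remarks delimit the results.

\begin{remark}[Preference domains]
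The proofs of Theorems~\ref{thm:fork} and~\ref{thm:main} apply unchanged if agents may report arbitrary strict rankings of their outcomes. If a mechanism also accepts reports with ties, our results apply to its restriction to strict reports. We have not proved Theorem~\ref{thm:main} on general graphs for purely additive utilities, or with truthfulness in expectation in place of SP. Both questions remain open.
\end{remark}

\begin{remark}[Role of the axioms]
Without IR, a serial dictatorship offers every plot to the first agent. Without SP, a mechanism can select the TTC allocation whenever it is IR and the default otherwise, and so attain the ranks in Corollary~\ref{cor:rank}. The obstacle is that the consent of neighbors is both required and privately known. In a sparse market, TTC among the traders is SP and harms no trader. If the preferences of the bystanders are public, TTC on the arcs that they accept is both IR and SP.
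\end{remark}

\begin{remark}[Role of the plot graph]
The bound of Theorem~\ref{thm:main} must grow with $\Delta$, because the leaves of a star can trade by TTC without disturbing the center. Isolated plots must also be excluded. Suppose that $y\ne i$ is isolated, and let $X$ be a set of further plots at distance at least three from $i$ and from each other. Across the cycles $i\to x\to y\to i$ with $x\in X$, each agent other than $i$ has at most one non-default outcome. The mechanism from Theorem~\ref{thm:fork} can then offer all of $X$ to $i$. On a graph of bounded degree, a single plot without neighbors thus allows a menu of size linear in $n$.
\end{remark}

\end{document}
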